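\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\mR{\mathbb{R}}
\def\mT{\mathbb{T}}
\def\mZ{\mathbb{Z}}
\def\bE{\mathbf{E}}
\def\by{\mathbf{y}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\d{\partial}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rT{\mathrm{T}}
\def\Tr{\mathop{\mathrm{Tr}}\nolimits}
\def\div{\mathop{\mathrm{div}}\nolimits}

\begin{document}
\title{\bf\Large A Waterbed Obstruction to Finite-Time Transfer Between Equilibria in Dissipative Stochastic Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Can an underdamped Langevin system be taken from one thermal equilibrium exactly to another, in finite time, by a force which depends on time and position but not on momentum? We answer this question for position-independent mass, damping and diffusion matrices, the last two of which may vary in time. The force is smooth, and is either periodic in the position or the sum of an affine and a rapidly decreasing function. We prove that, if the force balances the initial or terminal state, then every such transfer is affine: the momentum stays conditionally Gaussian throughout, and the position distribution is carried by an affine flow. On a torus, no smooth modulation of the potential and the heat bath therefore connects two equilibria with different position distributions, whatever its duration. In $\mR^n$, with unit mass, constant temperature, scalar damping $\gamma$ and potentials which are quadratic up to a rapidly decreasing term, the equilibria reachable in time $\tau$ from that of a nonquadratic potential are exactly its translated dilations by factors exceeding $\re^{-\gamma\tau}$. For the torus with unit mass and constant scalar damping and temperature, we also bound the residual $\chi^2$-divergence from below in terms of the size of the protocol. The obstruction is a Bode-type integral identity for the logarithm of a density ratio.

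\medskip
\noindent\textbf{MSC codes:} 35Q84, 82C31, 93B03, 93E20, 60H10, 70L05.

\medskip
\noindent\textbf{Keywords:} stochastic Hamiltonian system; Fokker-Planck-Kolmogorov equation; position-momentum conditioning; shortcut to isothermality; exact controllability; waterbed effect; $\chi^2$-divergence.
\end{abstract}

\section{Introduction}

A mechanical system in contact with a heat bath relaxes towards the Maxwell-Boltzmann distribution of its Hamiltonian. The bath acts on the momentum only, and the position feels it indirectly. As a result, the dissipation of relative entropy stops at every \emph{local equilibrium}, that is, at every distribution whose momentum, conditioned on the position, is already Maxwellian. The fact that the system cannot stay at such distributions underlies the convergence proof of Desvillettes and Villani \cite{DV}. For dissipative stochastic Hamiltonian (DSH) systems, Vladimirov \cite{V23,V26} studied these breaks in the dissipation of the Kullback-Leibler and $\chi^2$-divergences through position-momentum conditioning. Under regularity assumptions, he showed that the breaks are isolated until equilibrium is reached, and that near each of them the position and momentum parts of the divergence undergo a waterbed-like exchange.

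That analysis is local in time. It leaves open whether a system which has left the set of local equilibria can be made to return to it. For a driven system, this contains a basic problem of stochastic thermodynamics, known as engineered swift equilibration or the shortcut to isothermality; see the review \cite{GJPPT}. The problem is to vary the potential energy over a finite time so that an initial equilibrium is taken \emph{exactly} to a prescribed terminal one.

Without inertia, such protocols exist and have been realised experimentally \cite{MPGTC,LQT}. On a torus, for example, any smooth path of positive probability density functions (PDFs) is produced by a potential which is found from an elliptic equation. With inertia, exact protocols are known for harmonic traps \cite{CCGT}. Self-similar solutions provide further examples, in the spirit of scale-invariant driving \cite{DJC} and Boltzmann's breathing Maxwellians \cite{GMRT}. Other constructions use momentum-dependent control \cite{LQT,CGP}, which a mechanical potential does not supply. Fu et al.\ \cite{FLSM} observe that the instantaneous Boltzmann PDF does not solve the driven underdamped equation. However, this does not exclude protocols which leave equilibrium and come back at the last moment. In recent work on control by mechanical potentials, Sanders et al.\ \cite{SLBM} replace the terminal constraint with a penalty in order to avoid the controllability issue. To our knowledge, no obstruction has been established which applies to protocols of arbitrary duration without an ansatz for the intermediate distributions.

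The present paper provides such an obstruction and classifies the exact transfers in two settings. In both of them, the mass, damping and diffusion matrices are position-independent, and the force is a smooth function of time and position. In the first setting, the position space is a torus. In the second, it is $\mR^n$, and the force is affine up to a rapidly decreasing term (of zero integral if $n=1$), as for a harmonic trap with adjustable Gaussian barriers. The force need not be conservative, and the damping and the noise may be modulated independently. Theorem~\ref{th:main} shows that a solution joining two local equilibria is conditionally Gaussian at all intermediate times, with the position distribution moving affinely. This holds if the force balances one of the two end states, or if the end times are not conjugate for an auxiliary linear system. An example shows that these two conditions cannot both be dropped.

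For conservative forces, Theorem~\ref{th:class} turns this into an explicit answer. On a torus, the position distribution cannot be changed at all. In $\mR^n$, with unit mass and constant scalar damping and temperature, a nonquadratic potential can only be translated and dilated, subject to a sharp bound on the compression. In particular, a single well cannot be split into two by an exact protocol from this class. For the torus with unit mass and constant scalar damping and temperature, Theorem~\ref{th:quant} gives a quantitative version: the $\chi^2$-divergence from a different target equilibrium is at least $\exp(-C\Lambda^9)$, where $\Lambda\ge2$ bounds finitely many derivatives of the protocol.

The proof starts from a Feynman-Kac formula of the kind used for nonequilibrium work relations by Jarzynski \cite{J} and Hummer and Szabo \cite{HS}. The new step is to integrate the \emph{logarithm} of the resulting PDF ratio against increasingly flat Gaussian weights. The control drops out at the decisive order, and a sign-definite quadratic term remains. This resembles Bode's waterbed integral \cite{B} and Hopf's integration of a Riccati equation over the phase space \cite{H}. We then bound the quadratic term from below using those fast trajectories along which a Fourier mode of the force fails to average out.

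The paper is organised as follows. Section~\ref{sec:sys} specifies the systems, and Section~\ref{sec:cond} describes local equilibria and affine solutions. Section~\ref{sec:log} introduces the logarithmic PDF ratio, whose high-momentum behaviour is studied in Section~\ref{sec:high}. Section~\ref{sec:diss} bounds its dissipation from below. Section~\ref{sec:grad} obtains a gradient structure for the force. Section~\ref{sec:water} establishes the waterbed relation and the rigidity theorem. Section~\ref{sec:class} classifies the transfers between equilibria, and Section~\ref{sec:quant} bounds the residual $\chi^2$-divergence. Section~\ref{sec:conc} concludes. Appendix~\ref{sec:app} evaluates an oscillatory integral.

\section{Stochastic Hamiltonian Dynamics with Positional Forcing}
\label{sec:sys}

Let the position space $S$ be $\mT^n:=(\mR/2\pi\mZ)^n$ or $\mR^n$. On a time interval $[0,\tau]$, the position $Q_t$ and the momentum $P_t$ are governed by
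\begin{equation}
\label{SDE}
 \dot Q_t=M^{-1}P_t,\qquad
 \rd P_t=(a(t,Q_t)-F(t)\dot Q_t)\rd t+\sqrt{G(t)}\,\rd W_t .
\end{equation}
Here, $W$ is a standard Wiener process in $\mR^n$, independent of the initial state, and $M\succ0$ is a constant mass matrix. The damping and diffusion matrices $F$ and $G\succ0$ are smooth functions of time, where smooth means infinitely differentiable. We assume neither the symmetry of $F$ nor an Einstein relation. Replacing the momentum with the velocity changes $(a,F,G)$ to $(M^{-1}a,M^{-1}F,M^{-1}GM^{-1})$. We therefore take $M=I_n$ unless stated otherwise.

The two position spaces are treated together by means of the notation
$$
 (\cS,d):=
 \begin{cases}
 (C^\infty(\mT^n),\,0)&\text{if }S=\mT^n,\\
 (\text{the Schwartz space on }\mR^n,\,n)&\text{if }S=\mR^n.
 \end{cases}
$$
Functions on $\mT^n$ are identified with periodic functions on $\mR^n$. Throughout the paper, the force has the form
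\begin{equation}
\label{force}
 a(t,q)=a_0(t)+A(t)q+u(t,q),\qquad u\in C^\infty([0,\tau],\cS^n),
\end{equation}
with smooth $a_0$ and $A$. If $S=\mT^n$, then $A=0$ and $\int_Su\,\rd q=0$, which merely separates the mean of an arbitrary smooth force. If $S=\mR$, we also assume $\int_Su\,\rd q=0$, as is the case when $u$ derives from a potential in $\cS$.

The PDF $f_t$ of the state $x=(q,p)$ satisfies the Fokker-Planck-Kolmogorov equation (FPKE)
\begin{equation}
\label{FPKE}
 \d_tf+p\cdot\d_qf+\div_p((a-Fp)f)-\tfrac12\Tr(G\d_p^2f)=0 .
\end{equation}
We write $\|v\|_G^2:=v^\rT Gv$. Unless indicated otherwise, $\int$ is over the phase space $S\times\mR^n$, and $\iint$ is over $[0,\tau]\times S\times\mR^n$. The letters $c$, $C$ denote positive constants which may change from line to line. They never depend on the parameters $\sigma$ and $y$ introduced below.

\section{Local Equilibria and Affine Solutions}
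\label{sec:cond}

By a \emph{Gaussian PDF} we mean a nondegenerate Gaussian PDF on $\mR^{2n}$ if $S=\mR^n$. If $S=\mT^n$, we mean the product of the uniform position PDF and a nondegenerate Gaussian momentum PDF. Let $\cE$ be the class of PDFs
\begin{equation}
\label{cE}
 f(q,p)=N(q,p)\re^{\xi(q)},\qquad N\text{ Gaussian},\quad \xi\in\mR+\cS .
\end{equation}
This representation is unique. Given the position, the momentum is Gaussian, with an affine mean $w(q)$ and a constant covariance matrix $\Theta\succ0$. From now on, local equilibria are the elements of $\cE$. On the torus, they include all smooth positive PDFs which produce a dissipation break in the sense of \cite{V26}, for a constant mass matrix.

If $f_t$ has the form (\ref{cE}), we call the force \emph{matched at time $t$} if
\begin{equation}
\label{match}
 u(t,\cdot)=\Theta\nabla\xi .
\end{equation}
The main example is the Maxwell-Boltzmann PDF
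\begin{equation}
\label{MB}
 f\propto\exp\big(-(\tfrac12p^\rT M^{-1}p+V(q))/\cT\big)
\end{equation}
at a temperature $\cT>0$. Suppose $V\in\cS$ on the torus, or $V$ is the sum of a strictly convex quadratic polynomial and an element of $\cS$ on $\mR^n$. Then (\ref{MB}) belongs to $\cE$, and the force $-\nabla V$ is matched.

As in \cite{V23,V26}, we factorise $f_t(q,p)=g_t(q)h_t(p\mid q)$ into the position PDF and the conditional momentum PDF. The following calculation is of a classical type; cf.\ \cite{GMRT}.

\begin{lem}
\label{lem:ansatz}
Suppose $f$ is smooth and positive, and $h_t(\cdot\mid q)$ is Gaussian, with covariance matrix $\Theta_t$ and an affine mean $w_t(q)$ whose Jacobian matrix is $L_t$. Then (\ref{FPKE}) is equivalent to
\begin{align}
\label{Theta}
 \dot\Theta&=G-(L+F)\Theta-\Theta(L+F)^\rT,\\
\label{Euler}
 a&=\d_tw+(L+F)w+\Theta\nabla\ln g,\\
\label{cont}
 0&=\d_tg+\div(gw).
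\end{align}
\end{lem}

\begin{proof}
With $z:=\Theta^{-1}(p-w)$, the left-hand side of (\ref{FPKE}), divided by $f$, equals
\begin{multline*}
 \tfrac12z^\rT\big(\dot\Theta+(L+F)\Theta+\Theta(L+F)^\rT-G\big)z
 +z\cdot\big(\d_tw+(L+F)w+\Theta\nabla\ln g-a\big)\\
 +(\d_t+w\cdot\nabla)\ln g-\Tr F+\tfrac12\Tr(\Theta^{-1}(G-\dot\Theta)).
\end{multline*}
The quadratic and linear parts in $z$ give (\ref{Theta}) and (\ref{Euler}). Under (\ref{Theta}), the two traces sum to $\Tr L=\div w$, so the remaining part gives (\ref{cont}).
\end{proof}

In what follows, the initial PDF is always a local equilibrium $f_0=N_0\re^{\xi_0}$. Let $N_t$ be the solution of (\ref{FPKE}) with $u=0$ and initial condition $N_0$. It is Gaussian, and $w_t$, $L_t$, $\Theta_t$ will denote its conditional momentum parameters, so that
\begin{equation}
\label{score}
 \d_p\ln N_t=-\Theta_t^{-1}(p-w_t).
\end{equation}
On the torus, $L_t=0$. Let $\Phi_t$ be the affine flow of $\dot q=w_t(q)$, with $\Phi_0$ the identity map. By Lemma~\ref{lem:ansatz}, the pair
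\begin{equation}
\label{affine}
 f_t=N_t\exp(\xi_0\circ\Phi_t^{-1}),\qquad
 u(t,\cdot)=\Theta_t\nabla(\xi_0\circ\Phi_t^{-1})
\end{equation}
solves (\ref{FPKE}). We call it an \emph{affine solution}. It stays in $\cE$, and by (\ref{cont}), its position distribution is the image of the initial one under $\Phi_t$. On the torus, $\Phi_t$ is a translation.

\section{Logarithmic PDF Ratio}
\label{sec:log}

For an arbitrary force (\ref{force}), define
$$
 \ell:=\ln(f/N),\qquad \omega:=\Theta^{-1}u,\qquad
 b(t,x):=a_0+Aq-Fp+G\Theta^{-1}(p-w).
$$
The function $b$ is affine in $x$, and does not depend on $q$ in the toroidal case. We associate with it the operator
$$
 \cD:=\d_t+p\cdot\d_q+b\cdot\d_p-\tfrac12\Tr(G\d_p^2).
$$
For given $t$ and $x$, let $Y_r=(Y_r^q,Y_r^p)$, $0\le r\le t$, be the diffusion which runs backwards in time from $Y_t=x$:
\begin{equation}
\label{Y}
 Y_r=x-\int_r^t\big(Y^p_{r'},\ b(r',Y_{r'})+u(r',Y^q_{r'})\big)\rd r'
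 +\Big(0,\int_r^t\sqrt G\,\rd W\Big).
\end{equation}
The noise is additive, so this equation is solved pathwise. The random variable $W^*:=\max_{r\le\tau}|\int_0^r\sqrt G\,\rd W|$ has a Gaussian tail bound.

\begin{lem}
\label{lem:FK}
The function $\ell$ admits the representation
\begin{equation}
\label{FK}
 \re^{\ell_t(x)}=\bE\exp\Big(\xi_0(Y_0^q)+\int_0^t\omega(r,Y^q_r)\cdot(Y^p_r-w_r(Y^q_r))\rd r\Big)
\end{equation}
and satisfies
\begin{equation}
\label{elleq}
 \cD\ell+u\cdot\d_p\ell-\tfrac12\|\d_p\ell\|_G^2=\omega\cdot(p-w).
\end{equation}
Moreover, $|\ell_t(x)|\le C(1+|x|)$, and each derivative of $\ell$ is bounded by $C\re^{C|x|}$.
\end{lem}

\begin{proof}
In view of (\ref{score}), a function $N\theta$ solves (\ref{FPKE}) if and only if
\begin{equation}
\label{theta}
 \cD\theta+u\cdot\d_p\theta=\omega\cdot(p-w)\,\theta .
\end{equation}
The drift in (\ref{Y}) has bounded spatial derivatives of every positive order. By Gronwall's lemma, $|Y_r|\le C(1+|x|+W^*)$, and the derivatives of $Y_r$ in $x$ have deterministic bounds. The function $\omega\cdot(p-w)$ and its derivatives grow at most linearly. Hence, the right-hand side $\theta$ of (\ref{FK}) can be differentiated in $x$ under the expectation, and $\theta$ and its derivatives are bounded by $C\re^{C|x|}$. By the Feynman-Kac formula, $\theta$ solves (\ref{theta}) with $\theta_0=\re^{\xi_0}$, which also gives the bounds for the time derivatives.

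Thus, $N\theta$ is a rapidly decreasing solution of (\ref{FPKE}) with initial condition $f_0$. Pairing it with solutions of the backward Kolmogorov equation identifies it with $f$. Finally, Jensen's inequality gives $\ln\theta\ge-C(1+|x|)$. The bounds for $\ell=\ln\theta$ follow, and (\ref{theta}) becomes (\ref{elleq}).
\end{proof}

These bounds justify all integrations by parts against Gaussian PDFs below.

\section{High-Momentum Asymptotics}
\label{sec:high}

The linear part of the drift of $\cD$ defines an ordinary differential equation for $y=(y_q,y_p)\in\mR^{2n}$:
\begin{equation}
\label{y}
 \dot y_q=y_p,\qquad \dot y_p=b(t,y)-b(t,0).
\end{equation}
Its solutions will be called \emph{rays}. Since $b$ is affine, $\cD$ commutes with the substitution $x\mapsto x+y(t)$ for every ray $y$. We define a matrix $R$ by
\begin{equation}
\label{R}
 y_q(0)=Ry_p(\tau)\quad\text{for all rays with }y_q(\tau)=0 .
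\end{equation}
Thus, $\det R=0$ means that the times $0$ and $\tau$ are conjugate for (\ref{y}). This never happens on the torus if $F$, $G$ and $\Theta$ are scalar matrices.

If $S=\mR^n$, every nonzero ray is called \emph{regular}. If $S=\mT^n$, a ray is called regular if, for each $k\in\mZ^n\setminus\{0\}$, the function $k\cdot y_p$ is nonzero almost everywhere in $[0,\tau]$. In the latter case, $y_p$ satisfies a linear equation of its own, and Fubini's theorem applies. Hence, in both cases, for fixed $t$ and $y_q(t)$, almost every value of $y_p(t)$ gives a regular ray.

Suppose the process (\ref{Y}) starts from $x+\sigma y(t)$ with $\sigma\ge1$, and write
\begin{equation}
\label{Z}
 Y_r=\sigma y(r)+Z_r^\sigma .
\end{equation}
Then $Z^\sigma$ solves (\ref{Y}), with $Z^\sigma_t=x$ and with $u(r,\cdot)$ replaced by $u(r,\cdot+\sigma y_q(r))$. In particular,
\begin{equation}
\label{Zbound}
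 |Z^\sigma_r|\le C(1+|x|+W^*).
\end{equation}
Let $Z^\infty$ be the Gaussian process which solves (\ref{Y}) with $u=0$.

\begin{lem}
\label{lem:aver}
Let $y$ be a regular ray, and let $\phi\in C([0,\tau],\cS)$ have zero spatial mean if $S=\mT^n$. Then, almost surely and uniformly in $r\in[0,t]$,
$$
 \int_r^t\phi(r',Y_{r'}^q)\rd r'\to0,\qquad Z^\sigma_r\to Z^\infty_r,\qquad\text{as }\sigma\to\infty .
$$
\end{lem}

\begin{proof}
Fix the noise path. By (\ref{Zbound}), the position components of $Z^\sigma$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a-Ascoli theorem and the uniform continuity of $\phi$, it suffices to prove that
$$
 \int_r^t\phi(r',\sigma y_q(r')+z(r'))\rd r'\to0
$$
for a fixed continuous path $z$ and a fixed $r$. If $S=\mR^n$, the zeros of $y_q$ are isolated, since $\dot y_q\neq0$ at each of them, and dominated convergence applies. If $S=\mT^n$, uniform approximation reduces the claim to $\phi(r,q)=\phi_k(r)\re^{ik\cdot q}$ with $k\ne0$. The image of the Lebesgue measure under $k\cdot y_q$ is absolutely continuous, because the derivative $k\cdot y_p$ is nonzero almost everywhere. The Riemann-Lebesgue lemma then gives the first limit. The second follows from the first, with $\phi=u$, and Gronwall's lemma.
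\end{proof}

The first consequence is that the nonlinear part of the force cannot alter the Gaussian factor of a terminal local equilibrium.

\begin{lem}
\label{lem:term}
If $f_\tau\in\cE$, then $f_\tau=N_\tau\re^{\xi_\tau}$ with $\xi_\tau\in\mR+\cS$. If also $S=\mR^n$ and $n\ge2$, then $\xi_0$ and $\xi_\tau$ have the same limit at infinity.
\end{lem}

\begin{proof}
Write $f_\tau=\widetilde N\re^{\xi_\tau}$ as in (\ref{cE}). By Lemma~\ref{lem:FK}, the quadratic polynomial $\ln(\widetilde N/N_\tau)=\ell_\tau-\xi_\tau$ grows at most linearly, so it equals $\alpha\cdot x+\mathrm{const}$. Since $\omega\cdot w$ is bounded, Jensen's inequality in (\ref{FK}) and (\ref{Zbound}) give
$$
 \ell_\tau(\sigma y(\tau))\ge-C+\sigma\bE\int_0^\tau\omega(r,Y_r^q)\cdot y_p(r)\rd r .
$$
For a regular ray, the expectation tends to zero by Lemma~\ref{lem:aver}. Hence, $\alpha\cdot y(\tau)\ge0$ for almost all $y(\tau)$, so that $\alpha=0$. By normalisation, $\widetilde N=N_\tau$.

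Now let $S=\mR^n$ with $n\ge2$. The rays for which $y_q$ has a zero form a smooth image of $[0,\tau]\times\mR^n$, which is a null set in $\mR^{2n}$. Fix a ray outside this set, and start $Y$ from $\sigma y(\tau)$ at time $\tau$. For a small fixed $\delta>0$ and large $\sigma$, the event $W^*\le\delta\sigma$ implies that $|Y_r^q|\ge\delta\sigma$ and $|Y_r|=O(\sigma)$ for all $r$. On this event, the exponent in (\ref{FK}) tends uniformly to $\xi_0(\infty)$. The complement contributes at most $\bE(\re^{O(\sigma+W^*)};W^*>\delta\sigma)$, which tends to zero. The left-hand side of (\ref{FK}) tends to $\re^{\xi_\tau(\infty)}$.
\end{proof}

\section{Dissipation Along Rays}
\label{sec:diss}

Let $\nu_\tau$ be the standard Gaussian PDF. Let $\nu_t$ be the Gaussian PDF at time $t$ of the backward diffusion (\ref{Y}) with $u=0$, started from $\nu_\tau$ at time $\tau$. Denote by $\by$ the random ray whose terminal value is standard normal in $\mR^{2n}$, and put
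$$
 m_t^\sigma(x):=\bE\nu_t(x-\sigma\by(t)),\qquad\sigma\ge1 .
$$
The formal adjoint of $\cD$ annihilates $\nu$, and hence its shifts along rays and their averages. Therefore,
\begin{equation}
\label{dual}
 \int\phi_\tau m_\tau-\int\phi_0m_0=\iint m\,\cD\phi
\end{equation}
for $m_t=\nu_t(\cdot-y(t))$ or $m=m^\sigma$, and any smooth $\phi$ with exponentially bounded derivatives.

The PDF $m^\sigma_t$ is Gaussian. Its mean does not depend on $\sigma$, and its covariance matrix has the form $\sigma^2C_1(t)+C_2(t)$, with continuous positive definite $C_1$, $C_2$. Consequently,
\begin{equation}
\label{mbound}
 m^\sigma+\sigma|\d_pm^\sigma|\le C\sigma^{-n-d}\re^{-c|p|^2/\sigma^2}.
\end{equation}
If $S=\mR^n$, then the conditional momentum mean under $m^\sigma_t$ is bounded by $C(1+|q|)$, and there is a continuous function $\mu$ such that
\begin{equation}
\label{marg}
 \int_{\mR^n}m^\sigma_t(q,p)\rd p=\sigma^{-n}\mu(t)+O\big(\sigma^{-n-2}(1+|q|^2)\big).
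\end{equation}
The absence of a term of order $\sigma^{-n-1}$ will be essential. We measure the deviation from local equilibrium by the \emph{dissipation} functionals
$$
 I(y):=\iint|\d_p\ell|^2\,\nu_t(x-y(t)),\qquad
 I_\sigma:=\bE I(\sigma\by)=\iint|\d_p\ell|^2m^\sigma .
$$

To bound them from below, we use test functions whose transport derivative is a divergence in the momentum. Moment test functions of this kind are familiar from kinetic Poincar\'e inequalities \cite{AAMN}. Fix a smooth radial function $\eta$ on $\mR^n$, supported in the unit ball and having unit integral. There is a smooth radial function $\eta_1$, supported in the same ball, with $\nabla\eta_1=-p\eta$. For a vector field $\Xi\in C_c^\infty((0,\tau)\times S,\mR^n)$, put
$$
 \rho:=\div_q\Xi,\qquad
 \psi:=\rho\eta+\d_t\Xi\cdot\nabla\eta,\qquad
 \Psi:=\eta\,(\d_t+p\cdot\d_q)\d_t\Xi-\eta_1\d_q\rho ,
$$
where $\eta$, $\eta_1$ are evaluated at $p$. Direct calculation gives
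\begin{equation}
\label{psi}
 (\d_t+p\cdot\d_q)\psi=\div_p\Psi,\qquad
 \int_{\mR^n}\psi\,\rd p=\rho,\qquad
 \int_{\mR^n}p\psi\,\rd p=-\d_t\Xi .
\end{equation}

\begin{lem}
\label{lem:low}
Suppose $\lambda$ differs from $\ell$ by a smooth function of $(t,q)$, and let
$$
 s:=\cD\lambda+u\cdot\d_p\lambda-\tfrac12\|\d_p\lambda\|^2_G,\qquad
 D(y):=\iint\psi(t,x)s(t,x+y(t)).
$$
Then $|D(y)|\le C(\sqrt{I(y)}+I(y))$ for all rays. If $D$ is bounded on the set of rays, then $\bE D(\sigma\by)^2\le CI_\sigma$.
\end{lem}

\begin{proof}
Let the superscript $y$ denote the substitution $x\mapsto x+y(t)$, which commutes with $\cD$. Integration by parts and (\ref{psi}) yield
\begin{equation}
\label{test}
 D(y)=\iint\Big(\big(\Psi+\psi(b+u^y)+\tfrac12G\d_p\psi\big)\cdot\d_p\ell^y-\tfrac12\psi\|\d_p\ell^y\|_G^2\Big).
\end{equation}
The integrand is supported in a fixed compact set. On this set, the coefficients are bounded independently of $y$, and $\nu$ is bounded away from zero. This proves the first inequality. It implies $D(y)^2\le CI(y)$ when $I(y)\le1$. If $D$ is bounded, the same holds when $I(y)>1$, and it remains to take the expectation.
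\end{proof}

We write $\widehat\phi(t,k):=\int_S\re^{-ik\cdot q}\phi(t,q)\rd q$, with $k\in\mZ^n$ or $k\in\mR^n$ according to $S$. The following lemma, proved in Appendix~\ref{sec:app}, limits how well a function can average out along fast rays.

\begin{lem}
\label{lem:osc}
There is $\delta>0$ with the following property. Let a real function $U(t,q,p)$ be affine in $p$, with coefficients in $C^\infty([0,\tau],\cS)$ which have zero integrals over $S$. Suppose $U$ vanishes for $t$ outside a closed subinterval of $(0,\tau)$ of length at most $\delta$, and
\begin{equation}
\label{osc}
 \bE\Big(\int_0^\tau U(t,\sigma\by_q(t),\by_p(t))\rd t\Big)^2=o(\sigma^{-d-1}),\qquad\text{as }\sigma\to\infty .
\end{equation}
Then $\widehat U(t,k,p)=0$ whenever $k\neq0$ and $k\cdot p=0$.
\end{lem}

From now on, the support of $\Xi$ in time has diameter at most $\delta$. We will apply Lemma~\ref{lem:osc} to the functions
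$$
 (\rho\star\phi)(t,q):=\int_S\rho(t,q')\phi(t,q+q')\rd q' ,
$$
whose Fourier transforms are $\widehat\rho(t,-k)\widehat\phi(t,k)$. They have zero integrals because $\rho$ is a divergence. For any given $t\in(0,\tau)$ and $k\ne0$, the field $\Xi$ can be chosen so that $\widehat\rho(t,-k)\ne0$.

\section{Gradient Structure of the Force}
\label{sec:grad}

\begin{lem}
\label{lem:grad}
If $f_\tau\in\cE$, then $\omega=\nabla\varphi$ for some $\varphi\in C^\infty([0,\tau],\cS)$, which has zero spatial mean if $S=\mT^n$.
\end{lem}

\begin{proof}
For $n=1$, this follows from $\int_Su\,\rd q=0$. Let $n\ge2$. By (\ref{elleq}), (\ref{dual}) and Lemma~\ref{lem:term},
$$
 \tfrac12\iint m\|\d_p\ell\|_G^2=\int\xi_\tau m_\tau-\int\xi_0m_0-\iint m\,\omega\cdot(p-w)+\iint m\,u\cdot\d_p\ell .
$$
Application of Young's inequality to the last term gives
\begin{equation}
\label{crude}
 \iint m|\d_p\ell|^2\le C\Big(\Big|\int\xi_\tau m_\tau-\int\xi_0m_0\Big|+\Big|\iint m\,\omega\cdot(p-w)\Big|+\iint m|u|^2\Big).
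\end{equation}
Let $D$ be the function of Lemma~\ref{lem:low} for $\lambda=\ell$. We claim that
\begin{equation}
\label{claim}
 I_\sigma=O(\sigma^{-d}),\qquad\sup_y|D(y)|<\infty .
\end{equation}

If $S=\mT^n$, take $m_t=\nu_t(\cdot-y(t))$. This PDF does not depend on $q$, so the middle term in (\ref{crude}) vanishes. Hence, $I(y)\le C$ for all rays, and (\ref{claim}) follows from Lemma~\ref{lem:low}.

If $S=\mR^n$, take $m=m^\sigma$. The constant parts of $\xi_0$ and $\xi_\tau$ cancel by Lemma~\ref{lem:term}. All three terms in (\ref{crude}) are then $O(\sigma^{-n})$, due to (\ref{marg}) and the bound on the conditional momentum mean. Furthermore,
$$
 |D(y)|\le C\int_0^\tau\frac{1+|y_p(t)|}{(1+|y_q(t)|)^2}\rd t .
$$
With $\varrho:=|y(\tau)|$, we have $c\varrho\le|y(t)|\le C\varrho$ and $|\dot y(t)|\le C\varrho$. Split $[0,\tau]$ into a fixed number of sufficiently short intervals. On each of them, either $|y_q|\ge c\varrho$ throughout, or one component of $y_p=\dot y_q$ has modulus at least $c\varrho$ throughout. In the first case, the integrand is bounded. In the second, the integral is bounded by using the corresponding component of $y_q$ as the integration variable. This proves (\ref{claim}).

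Now, (\ref{psi}) shows that
$$
 D(\sigma y)=\int_0^\tau\big(\sigma(\rho\star\omega)(t,\sigma y_q)\cdot y_p+\phi(t,\sigma y_q)\big)\rd t
$$
for a function $\phi\in C^\infty([0,\tau],\cS)$ independent of $\sigma$ and $y$. For $y=\by$, the contribution of $\phi$ has second moment $O(\sigma^{-d})$. By (\ref{claim}) and Lemma~\ref{lem:low}, so does $D(\sigma\by)$. Hence, for $U:=(\rho\star\omega)\cdot p$, the left-hand side of (\ref{osc}) is $O(\sigma^{-d-2})$. By Lemma~\ref{lem:osc}, $\widehat\omega(t,k)$ is parallel to $k$ for all $k\ne0$, so $\omega$ is curl-free.

On the torus, $\omega$ has zero mean and is therefore a gradient. On $\mR^n$, let $e_1$ be the first basis vector. The integral of $\omega_1$ along a line parallel to $e_1$ does not depend on the line, because $\omega$ is curl-free. It is zero because $\omega$ decays. Therefore, $\varphi(t,q):=\int_{-\infty}^0\omega_1(t,q+re_1)\rd r$ is rapidly decreasing and has gradient $\omega$.
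\end{proof}

\section{Waterbed Relation and Rigidity}
\label{sec:water}

Suppose $\omega=\nabla\varphi$, with $\varphi$ as in Lemma~\ref{lem:grad}, and put
$$
 \lambda:=\ell-\varphi,\qquad s:=-(\d_t+w\cdot\nabla)\varphi .
$$
The function $s\in C^\infty([0,\tau],\cS)$ does not depend on the momentum, and has zero spatial mean on the torus. Equations (\ref{elleq}) and (\ref{FK}) become
\begin{gather}
\label{lameq}
 \cD\lambda+u\cdot\d_p\lambda-\tfrac12\|\d_p\lambda\|_G^2=s,\\
\label{FKlam}
 \re^{\lambda_t(x)}=\bE\exp\Big(\lambda_0(Y_0^q)+\int_0^ts(r,Y^q_r)\rd r\Big).
\end{gather}
In particular, $\lambda$ is bounded. By Lemma~\ref{lem:aver} and the uniform continuity of $\lambda_0$, every regular ray satisfies
\begin{equation}
\label{asym}
 \re^{\lambda_t(x+\sigma y(t))}-\bE\exp\lambda_0\big(\sigma y_q(0)+Z^{\infty,q}_0\big)\to0,\qquad\text{as }\sigma\to\infty ,
\end{equation}
where $Z^{\infty,q}$ is the position component of $Z^\infty$.

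\begin{lem}
\label{lem:ends}
Suppose $f_\tau\in\cE$, and either the force is matched at one of the times $0$, $\tau$, or $\det R\ne0$. Then $\lambda_0$ and $\lambda_\tau$ are equal to the same constant.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:term}, both $\lambda_0$ and $\lambda_\tau$ are functions of $q$ from $\mR+\cS$. The force is matched at an end time if and only if the corresponding function is constant. We use (\ref{asym}) with $t=\tau$ three times.

First, suppose $\det R\ne0$, and take a regular ray with $y_q(\tau)=0$. If $S=\mR^n$, then $y_q(0)\neq0$, and (\ref{asym}) gives $\lambda_\tau(q)=\lambda_0(\infty)$. If $S=\mT^n$, the ray can be chosen so that $y_q(0)$ has rationally independent components. Averaging (\ref{asym}) over $\sigma$ and using Weyl's equidistribution theorem, we find that $\re^{\lambda_\tau(q)}$ equals the mean of $\re^{\lambda_0}$. In both cases, $\lambda_\tau$ is constant.

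Second, suppose $\lambda_\tau$ is constant, and take a regular ray with $y_q(0)=0$. Then $\bE\exp\lambda_0(Z_0^{\infty,q})$ does not depend on $x$. The Gaussian vector $Z_0^\infty$ has a fixed covariance matrix, and its mean is an invertible affine function of $x$. Hence, a Gaussian convolution of $\re^{\lambda_0}$ is constant. By taking Fourier transforms, $\lambda_0$ is constant.

Third, suppose $\lambda_0$ is constant. A regular ray with $y_q(\tau)=0$ then gives $\lambda_\tau(q)=\lambda_0$ for all $q$.
\end{proof}

If $\lambda_0$ is constant, we add this constant to $\varphi$, so that $\lambda_0=0$ and $s$ is unchanged. Then (\ref{asym}), applied to the ray with $y(t)=(0,p)$, yields
\begin{equation}
\label{decay}
 \lambda_t(q,\sigma p)\to0,\quad\text{as }\sigma\to\infty,\qquad\text{for all }t,q\text{ and almost all }p .
\end{equation}
The next lemma is the central estimate. Its first part involves no terminal condition.

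\begin{lem}
\label{lem:water}
Suppose $\omega=\nabla\varphi$ as above and $\lambda_0=0$. Then, as $\sigma\to\infty$,
\begin{equation}
\label{water}
 \int\lambda_\tau m^\sigma_\tau=\tfrac12\iint m^\sigma\|\d_p\lambda\|_G^2+\iint m^\sigma s+o(\sigma^{-d-1}).
\end{equation}
If also $\lambda_\tau=0$, then $I_\sigma=o(\sigma^{-d-1})$.
\end{lem}

\begin{proof}
Let $\phi$ be either $\lambda$ or $\re^\lambda-1$. Since $u$ does not depend on the momentum, we can integrate by parts in $p$. Then (\ref{mbound}), (\ref{decay}) and dominated convergence give
\begin{align}
\nonumber
 \Big|\iint m^\sigma u\cdot\d_p\phi\Big|&=\Big|\iint\phi\,u\cdot\d_pm^\sigma\Big|\\
\label{drop}
 &\le C\sigma^{-d-1}\iint|u(t,q)|\,|\phi_t(q,\sigma p)|\,\re^{-c|p|^2}=o(\sigma^{-d-1}).
\end{align}
With $\phi=\lambda$, the relations (\ref{dual}), (\ref{lameq}) and (\ref{drop}) prove (\ref{water}).

Now let $\lambda_\tau=0$. It remains to show that $\iint m^\sigma s=o(\sigma^{-d-1})$. On the torus, this integral is zero. On $\mR^n$, (\ref{marg}) gives
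\begin{equation}
\label{alpha}
 \iint m^\sigma s=\alpha\sigma^{-n}+O(\sigma^{-n-2})
\end{equation}
with a constant $\alpha$. The function $\phi=\re^\lambda-1$ vanishes at both end times and satisfies $\cD\phi+u\cdot\d_p\phi=s(1+\phi)$. By (\ref{dual}) and (\ref{drop}),
$$
 \iint m^\sigma s=-\iint m^\sigma s\phi+o(\sigma^{-n-1})=o(\sigma^{-n}),
$$
where the last step again uses (\ref{mbound}) and (\ref{decay}). Hence, $\alpha=0$, and (\ref{alpha}) completes the proof.
\end{proof}

The meaning of (\ref{water}) is clearest on the circle. Let $S=\mT$, $F=\gamma>0$, $G=2\gamma$ and $a=-\d_qV$, where $V(t,\cdot)$ has zero mean. Put $H_t:=\frac12p^2+V(t,q)$, and let $f_0=\re^{-H_0}/\Pi_0$ be the initial equilibrium. Then $\lambda_t=\ln(\Pi_0\re^{H_t}f_t)$, and $m_t^\sigma$ has momentum variance $1+\sigma^2\re^{-2\gamma(\tau-t)}$. Divide (\ref{water}) by $m^\sigma_\tau(0)$, and use dominated convergence, or Fatou's lemma if the limit is infinite. This gives
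\begin{equation}
\label{Bode}
 \lim_{\epsilon\to0+}\int\re^{-\epsilon p^2}\ln(\Pi_0\re^{H_\tau}f_\tau)
 =\gamma\iint\re^{\gamma(\tau-t)}\,|\d_p\ln h_t+p|^2 .
\end{equation}
The control does not appear on the right-hand side. Any departure of the conditional momentum PDF from the Maxwellian leaves a positive logarithmic excess in the phase space. Later forcing can move this excess around but cannot remove it.

\begin{thm}
\label{th:main}
Consider the system (\ref{SDE}) on $\mT^n$ or $\mR^n$, with a force (\ref{force}), under the assumptions of Section~\ref{sec:sys}. Suppose $f_0,f_\tau\in\cE$ for some $\tau>0$, and at least one of the following conditions holds:
\begin{enumerate}
\item[(i)] the force is matched, in the sense of (\ref{match}), at time $0$ or at time $\tau$;
\item[(ii)] the matrix $R$ in (\ref{R}) is nonsingular.
\end{enumerate}
Then $f$ and $u$ are given by the affine solution (\ref{affine}). In particular, $f_t\in\cE$ for all $t\in[0,\tau]$, and the position distribution is always an affine image of the initial one (a translate, if $S=\mT^n$).
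\end{thm}

\begin{proof}
By Lemmas~\ref{lem:grad} and \ref{lem:ends}, we have $\omega=\nabla\varphi$ and can take $\lambda_0=\lambda_\tau=0$. Lemma~\ref{lem:water} gives $I_\sigma=o(\sigma^{-d-1})$. Apply Lemma~\ref{lem:low} to (\ref{lameq}). The corresponding function
$$
 D(y)=\int_0^\tau(\rho\star s)(t,y_q(t))\rd t
$$
is bounded, so $\bE D(\sigma\by)^2=o(\sigma^{-d-1})$. By Lemma~\ref{lem:osc} with $U=\rho\star s$, we have $\widehat s(t,k)=0$ for all $k\ne0$. The same holds for $k=0$, by continuity on $\mR^n$ and by the zero mean on $\mT^n$. Thus, $s=0$, and (\ref{FKlam}) gives $\lambda=0$. Therefore, $f=N\re^\varphi$ and $u=\Theta\nabla\varphi$. Finally, $s=0$ means that $\varphi_t=\varphi_0\circ\Phi_t^{-1}$, where $\varphi_0=\xi_0$.
\end{proof}

The conclusion can fail if neither (i) nor (ii) holds. Let $S=\mR$, $a=-q$, $F=\gamma\in(0,2)$ and $G=2\gamma$, and let $N_0$ be the invariant standard Gaussian PDF. The rays satisfy $\ddot y_q=-y_q+\gamma\dot y_q$, so $R=0$ at the half-period $\tau=\pi/\sqrt{1-\gamma^2/4}$. By (\ref{FK}),
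$$
 f_\tau/N_\tau=\bE\exp\xi_0(\zeta-\re^{-\gamma\tau/2}q),
$$
where $\zeta$ is a centred Gaussian variable with variance $1-\re^{-\gamma\tau}$. Hence, $f_\tau\in\cE$. If $\xi_0'$ is nonzero and compactly supported, then $g_\tau$ is real analytic and $g_0$ is not, so they are not affine images of each other.

\section{Exact Transfer Between Maxwell-Boltzmann Distributions}
\label{sec:class}

We now take conservative forces $a=-\nabla V$. By a \emph{protocol} we mean a smooth function $V$ on $[0,\tau]\times S$. If $S=\mR^n$, it is also required to be the sum of a polynomial in $q$ of degree at most two, with smooth time-dependent coefficients, and an element of $C^\infty([0,\tau],\cS)$. The polynomial has to be strictly convex at $t=0$ and $t=\tau$, but not necessarily in between. A protocol is \emph{exact} if it takes a Maxwell-Boltzmann PDF (\ref{MB}) for $V(0,\cdot)$ to one for $V(\tau,\cdot)$.

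\begin{thm}
\label{th:class}
(a) Let $S=\mT^n$, with any constant $M\succ0$ and any smooth $F(t)$ and $G(t)\succ0$. If a protocol is exact, for some initial and terminal temperatures, then $g_t=g_0$ for all $t\in[0,\tau]$. If, in addition, $G(t)=2\cT F(t)$, where $\cT$ is the initial temperature, then $\nabla V$ does not depend on time.

(b) Let $S=\mR^n$, $M=I_n$, $F=\gamma I_n$ and $G=2\gamma\cT I_n$, with constants $\gamma,\cT>0$. Let each of $V_0$, $V_1$ be the sum of a strictly convex quadratic polynomial and a Schwartz function, with $V_0$ not quadratic. An exact protocol of duration $\tau$ from $V_0$ to $V_1$, with both equilibria at temperature $\cT$, exists if and only if
\begin{equation}
\label{dil}
 V_1(q)=V_0\Big(\frac{q-z_*}{\kappa_*}\Big)+\mathrm{const}
 \qquad\text{for some }z_*\in\mR^n\text{ and }\kappa_*>\re^{-\gamma\tau}.
\end{equation}
\end{thm}

\begin{proof}
The force of an exact protocol is matched at time $0$, so the solution is affine by Theorem~\ref{th:main}.

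(a) We work with the velocity, as in Section~\ref{sec:sys}. A conservative periodic force has $a_0=0$. Hence, $w_t$ solves a homogeneous linear equation with $w_0=0$. Thus, $w=0$, the flow $\Phi_t$ is the identity, and $g_t=g_0$. If $G=2\cT F$, then $\Theta_t=\cT M^{-1}$ is a stationary solution of (\ref{Theta}), and the force in (\ref{affine}) is constant in time.

(b) Suppose the protocol is exact. The Schwartz part of $\xi_0\circ\Phi_t^{-1}$ is nonzero, so its Fourier transform is nonzero on an open set. Since $u=\Theta_t\nabla(\xi_0\circ\Phi_t^{-1})$ is a gradient, every $k\neq0$ in this set is an eigenvector of $\Theta_t$. Therefore, $\Theta_t=\vartheta(t)I_n$ with $\vartheta>0$.

Let $\Sigma_t$ be the position covariance matrix of $N_t$. Equation (\ref{Euler}) for $N_t$ gives
$$
 \dot L+L^2+\gamma L=A+\vartheta\Sigma^{-1},\qquad L_0=0 .
$$
The right-hand side is symmetric, so $L=L^\rT$ by uniqueness. By (\ref{Theta}), $L$ is then a scalar matrix. Hence, $\Phi_t(q)=\kappa(t)q+z(t)$ with $\kappa>0$, and (\ref{Theta}) reads
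\begin{equation}
\label{kappa}
 \frac{\dot\kappa}{\kappa}=\gamma\Big(\frac{\cT}{\vartheta}-1\Big)-\frac{\dot\vartheta}{2\vartheta},\qquad\kappa(0)=1 .
\end{equation}
Since $\vartheta(0)=\vartheta(\tau)=\cT$, we obtain
\begin{equation}
\label{lnkappa}
 \ln\kappa(\tau)=\gamma\int_0^\tau\frac{\cT}{\vartheta}\rd t-\gamma\tau>-\gamma\tau .
\end{equation}
The terminal position distribution is the image of the initial one under $\Phi_\tau$, which proves (\ref{dil}).

Conversely, suppose (\ref{dil}) holds. Choose a smooth $\vartheta>0$, equal to $\cT$ near both end times, for which the solution of (\ref{kappa}) has $\kappa(\tau)=\kappa_*$. This is possible because the integral in (\ref{lnkappa}) can be given any positive value. Choose a smooth path $z$ from $0$ to $z_*$, constant near both end times, and put
$$
 V(t,q):=\frac{\vartheta}{\cT}V_0\Big(\frac{q-z}{\kappa}\Big)-(\ddot z+\gamma\dot z)\cdot q-\frac{\ddot\kappa+\gamma\dot\kappa}{2\kappa}|q-z|^2 .
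$$
Then (\ref{Theta})--(\ref{cont}) hold with $\Theta=\vartheta I_n$, $w=\dot z+(\dot\kappa/\kappa)(q-z)$ and $g_t=\kappa^{-n}g_0((\cdot-z)/\kappa)$. After the addition of a suitable function of time, $V$ is an exact protocol from $V_0$ to $V_1$.
\end{proof}

Part (a) also covers cyclic protocols. At a fixed temperature, a system on the torus is never exactly in equilibrium at the end of a nontrivial smooth cycle. In part (b), an exact protocol preserves the number of wells and all barrier heights.

\section{Lower Bound for the Residual $\chi^2$-Divergence}
\label{sec:quant}

The logarithmic excess in (\ref{Bode}) may be located at high momenta, where it carries little probability. The following theorem limits how far a protocol of a given size can push it. Let $f_*$ be the Maxwell-Boltzmann PDF for the terminal potential, and let $K(\tau):=\int(f_\tau-f_*)^2/f_*$ be the $\chi^2$-divergence considered in \cite{V26}.

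\begin{thm}
\label{th:quant}
Let $S=\mT^n$, $M=I_n$, $F=\gamma I_n$ and $G=2\gamma\cT I_n$, with constants $\gamma,\cT>0$. Fix $\tau>0$ and smooth potentials $V_0$, $V_1$ whose difference is not constant. Suppose the system starts from the equilibrium for $V_0$, and both equilibria are at temperature $\cT$. Then there is $C>0$, depending only on these data, such that every protocol $V$ from $V_0$ to $V_1$ satisfies
$$
 \sqrt{K(\tau)}\ge\|f_\tau-f_*\|_{L^1}\ge\exp(-C\Lambda^9),\qquad
 \Lambda:=2+\|V\|_{C^{2n+3}([0,\tau]\times\mT^n)} .
$$
\end{thm}

\begin{proof}
The first bound is the Cauchy-Schwarz inequality. In the proof of the second, all constants are independent of the protocol. By rescaling time and momentum, we take $\cT=1$. We also normalise $V(t,\cdot)$ to have zero mean. Put
$$
 H_t:=\tfrac12|p|^2+V(t,q),\qquad\Pi_t:=\int\re^{-H_t},\qquad
 \lambda_t:=\ln(\Pi_0\re^{H_t}f_t),\qquad\lambda_*:=\ln(\Pi_0/\Pi_\tau).
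$$
Then (\ref{lameq}) and (\ref{FKlam}) hold with $b=\gamma p$, $s=\d_tV$ and $\lambda_0=0$, so $|\lambda|\le C\Lambda$. Since $\ln(f_\tau/f_*)=\lambda_\tau-\lambda_*$, the inequality $|r|\le\re^{|r|}|\re^r-1|$ gives
\begin{equation}
\label{J}
 J(\varrho):=\int_{|p|\le\varrho}|\lambda_\tau-\lambda_*|\le\re^{C\Lambda+\varrho^2/2}\|f_\tau-f_*\|_{L^1}.
\end{equation}
It therefore suffices to find $\varrho\le C\Lambda^{9/2}$ with $J(\varrho)\ge c\Lambda^{-6}$. The number $\lambda_*$ depends only on $V_0$ and $V_1$, and we distinguish two cases according to its sign.

\emph{Case $\lambda_*>0$.} Fix $\alpha\in\mR^n$ with $|k\cdot\alpha|\ge c|k|^{-n}$ for all $k\in\mZ^n\setminus\{0\}$. By Fourier series, the equation $\alpha\cdot\nabla\phi=s$ has a solution with $\|\phi\|_{C^1([0,\tau]\times\mT^n)}\le C\Lambda$. Start $Y$ at time $\tau$ from a point with $|p-\sigma\alpha|\le1$. Then
$$
 Y_r^p=\sigma\re^{-\gamma(\tau-r)}\alpha+O(\Lambda+W^*),\qquad
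 \frac{\rd}{\rd r}\phi(r,Y^q_r)=\sigma\re^{-\gamma(\tau-r)}s(r,Y_r^q)+O(\Lambda(\Lambda+W^*)).
$$
Multiplication by $\sigma^{-1}\re^{\gamma(\tau-r)}$ and integration by parts give $|\int_0^\tau s(r,Y_r^q)\rd r|\le C\Lambda(\Lambda+W^*)/\sigma$. Let $\sigma$ be a sufficiently large constant multiple of $\Lambda^2$. By (\ref{FKlam}), $\lambda_\tau\le\lambda_*/2$ wherever $|p-\sigma\alpha|\le1$. Thus, $J(C\Lambda^2)\ge c$.

\emph{Case $\lambda_*\le0$.} For $\sigma\ge\Lambda$, we use a Boltzmann weight at a high temperature:
$$
 m_t:=v_t^{-n/2}\re^{-H_t/v_t},\qquad v_t:=1+\sigma^2\re^{-2\gamma(\tau-t)} .
$$
It is invariant under the Hamiltonian vector field of $H_t$, and $\dot v=2\gamma(v-1)$. Hence, the formal adjoint of $\cD+u\cdot\d_p$ maps $m$ to $m\,\d_t(V/v)$, and
\begin{equation}
\label{hot}
 \int\lambda_\tau m_\tau=\iint m\big(\gamma|\d_p\lambda|^2+s-\lambda\,\d_t(V/v)\big)
 \ge\gamma\iint m|\d_p\lambda|^2-C\Lambda^2\sigma^{-2}.
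\end{equation}
Here, we have used the zero mean of $s$ and the estimate $\re^{-V/v}=1+O(\Lambda\sigma^{-2})$.

Choose $k\neq0$ with $\Delta:=\widehat V_1(k)-\widehat V_0(k)\ne0$. For $z\in\mR^n$ with $k\cdot z=0$ and $|z|\le\sigma$, let $y$ be the ray with $y(\tau)=(0,z)$. Then $y_p(t)=\re^{-\gamma(\tau-t)}z$ and $k\cdot y_q=0$. Repeat the calculation (\ref{test}) with $\psi=\re^{-ik\cdot q}\eta$ and $\Psi=ik\re^{-ik\cdot q}\eta_1$. The left-hand side is now $\Delta$. There is one additional boundary term, $\int\psi\,(\lambda_\tau-\lambda_*)^y$, in which the constant $\lambda_*$ could be inserted because $\int\psi=0$. Since $|u|\le C\Lambda$, we obtain
$$
 |\Delta|\le C\big(J(\sigma+1)+\Lambda\sqrt{E(z)}+E(z)\big),\qquad
 E(z):=\iint_{|p-y_p(t)|\le1}|\d_p\lambda|^2 .
$$
Hence, either $J(\sigma+1)\ge c$, or $E(z)\ge c\Lambda^{-2}$ for all such $z$.

In the latter case, integrate over the $(n-1)$-dimensional ball of these $z$ (take $z=0$ if $n=1$). Each point $(t,x)$ is counted for a set of $z$ of bounded measure, and $m\ge c\sigma^{-n}$ for $|p|\le\sigma+1$. Therefore,
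$$
 \iint m|\d_p\lambda|^2\ge c\Lambda^{-2}\sigma^{-1}.
$$
Let $\sigma$ be a sufficiently large constant multiple of $\Lambda^4$. Then (\ref{hot}) and $\lambda_*\le0$ imply $\int(\lambda_\tau-\lambda_*)m_\tau\ge c\Lambda^{-6}$. The region $|p|>\varrho$ contributes at most $C\Lambda\re^{-c\varrho^2/\sigma^2}$ to this integral. This is less than half of the lower bound if $\varrho$ is a sufficiently large constant multiple of $\sigma\sqrt\Lambda$. Since $m_\tau\le C$, it follows that $J(\varrho)\ge c\Lambda^{-6}$. The same bound holds if $J(\sigma+1)\ge c$, because $\varrho\ge\sigma+1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have classified the exact transfers between local equilibria for DSH systems with position-independent mass, damping and diffusion matrices. The result covers smooth positional forces which are periodic, or affine up to a rapidly decreasing term, under a matching or nonconjugacy condition at the end times. All such transfers are affine. In the conservative setting of Theorem~\ref{th:class}, this leaves no change of the position distribution on a torus, and only the self-similar shortcuts for nonquadratic potentials in $\mR^n$. The obstruction does not disappear when the protocol is made longer, and it has no counterpart for overdamped dynamics on a torus.

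Several cases remain outside our results: position-dependent mass or damping, anharmonic terms which grow at infinity, and protocols with impulses or interior jumps. We do not claim that rigidity holds in them. For example, with position-dependent damping, the Lebesgue measure on the phase space need not contract at a uniform rate, and the cancellation behind (\ref{Bode}) is lost. Whether such damping makes nonaffine shortcuts possible is a natural next question. The optimal exponent in Theorem~\ref{th:quant} is also left open.

\appendix
\section{Mean square of an oscillatory integral along rays}
\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
As $t'-t\to0$, the Gaussian vector
$$
 \Big(\by_q(t'),\ \frac{\by_q(t')-\by_q(t)}{t'-t}\Big)
$$
tends to $\by(t)$ in mean square, uniformly in $t$. The covariance matrix of $\by(t)$ is uniformly positive definite. Choose $\delta$ so that the same is true of the displayed vector for $0<|t'-t|\le\delta$.

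Let $\rd k$ denote the counting measure on $\mZ^n$ or the Lebesgue measure on $\mR^n$, according to $S$. Up to a positive constant factor, the left-hand side of (\ref{osc}) is the integral over $t,t',k,k'$ of
\begin{equation}
\label{integrand}
 \bE\Big(\widehat U(t,k,\by_p(t))\,\overline{\widehat U(t',k',\by_p(t'))}\,\re^{-i\zeta}\Big),
\end{equation}
where, with $l:=\sigma(k'-k)$ and $r:=\sigma(t'-t)$,
$$
 \zeta:=\sigma\big(k'\cdot\by_q(t')-k\cdot\by_q(t)\big)
 =l\cdot\by_q(t')+rk\cdot\frac{\by_q(t')-\by_q(t)}{t'-t}.
$$
On the support of (\ref{integrand}), we have $|t'-t|\le\delta$, and so $\bE\zeta^2\ge c(|l|^2+r^2|k|^2)$.

Let $\beta(k)$ be the supremum over $t$ of the moduli of the coefficients of the affine function $\widehat U(t,k,\cdot)$. It is rapidly decreasing, and $\beta(k)\le C|k|$ because the coefficients of $U$ have zero integrals. The factor in front of $\re^{-i\zeta}$ in (\ref{integrand}) is a quadratic polynomial of a Gaussian vector. Hence, the modulus of (\ref{integrand}) is at most
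\begin{equation}
\label{dom}
 C\beta(k)\beta(k')(1+\bE\zeta^2)\re^{-\bE\zeta^2/2}\le C\beta(k)\beta(k')\re^{-c(|l|^2+r^2|k|^2)}.
\end{equation}

Let $S=\mR^n$. The change of variables $(t',k')\mapsto(r,l)$ produces the factor $\sigma^{-n-1}$. With $\beta(k')$ replaced by $\sup\beta$, the bound (\ref{dom}) is integrable over $t,k,r,l$, since $\int_{\mR^n}\beta(k)|k|^{-1}\rd k<\infty$. As $\sigma\to\infty$, the expression (\ref{integrand}) tends to
$$
 \bE\Big(|\widehat U(t,k,\by_p(t))|^2\re^{-i(l\cdot\by_q(t)+rk\cdot\by_p(t))}\Big).
$$
By Fourier inversion, its integral over $r$ and $l$ equals
\begin{equation}
\label{limit}
 (2\pi)^{d+1}\pi_{t,k}\,\bE\big(|\widehat U(t,k,\by_p(t))|^2\ \big|\ \Gamma_{t,k}=0\big),
\end{equation}
where $\Gamma_{t,k}:=(\by_q(t),k\cdot\by_p(t))$ for $k\ne0$, and $\pi_{t,k}>0$ is the value of its PDF at the origin.

Let $S=\mT^n$. By (\ref{dom}), the terms with $k'\ne k$ contribute $O(\re^{-c\sigma^2})$. For $k'=k\ne0$, the change of variable $t'\mapsto r$ produces the factor $\sigma^{-1}$. The same argument then gives (\ref{limit}) with $\Gamma_{t,k}:=k\cdot\by_p(t)$.

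In both cases, $\sigma^{d+1}$ times the left-hand side of (\ref{osc}) converges to a positive multiple of the integral of (\ref{limit}) over $t$ and $k\ne0$. By assumption, this integral is zero. Given $\Gamma_{t,k}=0$, the vector $\by_p(t)$ has a Gaussian distribution whose support is the whole hyperplane $k\cdot p=0$. By continuity, $\widehat U(t,k,\cdot)$ vanishes on this hyperplane for all $t$ and all $k\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAMN}
D.Albritton, S.Armstrong, J.-C.Mourrat, and M.Novack, Variational methods for the kinetic Fokker-Planck equation, \textit{Anal. PDE}, vol. 17, 2024, pp. 1953--2010.

\bibitem{B}
H.W.Bode, \textit{Network Analysis and Feedback Amplifier Design}, Van Nostrand, New York, 1945.

\bibitem{CGP}
Y.Chen, T.T.Georgiou, and M.Pavon, Fast cooling for a system of stochastic oscillators, \textit{J. Math. Phys.}, vol. 56, 2015, 113302.

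\bibitem{CCGT}
M.Chupeau, S.Ciliberto, D.Gu\'ery-Odelin, and E.Trizac, Engineered swift equilibration for Brownian objects: from underdamped to overdamped dynamics, \textit{New J. Phys.}, vol. 20, 2018, 075003.

\bibitem{DJC}
S.Deffner, C.Jarzynski, and A.del Campo, Classical and quantum shortcuts to adiabaticity for scale-invariant driving, \textit{Phys. Rev. X}, vol. 4, 2014, 021013.

\bibitem{DV}
L.Desvillettes, and C.Villani, On the trend to global equilibrium in spatially inhomogeneous entropy-dissipating systems: the linear Fokker-Planck equation, \textit{Comm. Pure Appl. Math.}, vol. 54, no. 1, 2001, pp. 1--42.

\bibitem{FLSM}
C.Fu, Y.Lin, S.Su, and Y.-H.Ma, Finite-time polytropic steering reveals non-monotonic irreversibility, preprint: arXiv:2602.13765, 2026.

\bibitem{GJPPT}
D.Gu\'ery-Odelin, C.Jarzynski, C.A.Plata, A.Prados, and E.Trizac, Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics, \textit{Rep. Prog. Phys.}, vol. 86, 2023, 035902.

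\bibitem{GMRT}
D.Gu\'ery-Odelin, J.G.Muga, M.J.Ruiz-Montero, and E.Trizac, Nonequilibrium solutions of the Boltzmann equation under the action of an external force, \textit{Phys. Rev. Lett.}, vol. 112, 2014, 180602.

\bibitem{H}
E.Hopf, Closed surfaces without conjugate points, \textit{Proc. Natl. Acad. Sci. USA}, vol. 34, 1948, pp. 47--51.

\bibitem{HS}
G.Hummer, and A.Szabo, Free energy reconstruction from nonequilibrium single-molecule pulling experiments, \textit{Proc. Natl. Acad. Sci. USA}, vol. 98, 2001, pp. 3658--3661.

\bibitem{J}
C.Jarzynski, Equilibrium free-energy differences from nonequilibrium measurements: a master-equation approach, \textit{Phys. Rev. E}, vol. 56, 1997, pp. 5018--5035.

\bibitem{LQT}
G.Li, H.T.Quan, and Z.C.Tu, Shortcuts to isothermality and nonequilibrium work relations, \textit{Phys. Rev. E}, vol. 96, 2017, 012144.

\bibitem{MPGTC}
I.A.Mart\'inez, A.Petrosyan, D.Gu\'ery-Odelin, E.Trizac, and S.Ciliberto, Engineered swift equilibration of a Brownian particle, \textit{Nature Phys.}, vol. 12, 2016, pp. 843--846.

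\bibitem{SLBM}
J.Sanders, D.Lucente, M.Baldovin, and P.Muratore-Ginanneschi, Underdamped stochastic optimal transport with Landauer boundary conditions: machine learning and analytical solution, preprint: arXiv:2610.41599, 2026.

\bibitem{V23}
I.G.Vladimirov, Position-momentum conditioning, relative entropy decomposition and convergence to equilibrium in stochastic Hamiltonian systems, preprint: arXiv:2312.09475, 2023.

\bibitem{V26}
I.G.Vladimirov, Renyi's relative entropy Lyapunov functional for convergence to invariant measure in dissipative stochastic Hamiltonian systems, preprint: arXiv:2609.16297, 2026.

\end{thebibliography}
\end{document}
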